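\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CV}{\varepsilon_{\mathrm{CV}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{SEED-Free FAVE: Flow availability estimation with vanishing
relative error from routing calls alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many routing simulations does it take to estimate the probability that a
flow fails? Liu and Lui obtain vanishing relative error when they are given
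the list of SEEDs, the minimal link sets whose failure makes the flow fail.
Recovering that list can take exponentially many simulations, even when it is
short. We show that the list is unnecessary. Suppose that a flow in an
$n$-link network has $m$ unknown SEEDs, each with at most $k$ links. Using
$\tO(k^2nm)$ calls to a black-box routing function, we construct an unbiased
estimator whose coefficient of variation is at most the largest link failure
probability. This holds for every network and is not asymptotic. For arbitrary
link failure probabilities, relative error $\delta$ takes $\tO(k^2m/\delta)$
calls and polynomial time, and the exponent of $1/\delta$ decreases as links
become more reliable. We prove that this exponent and the linear dependence on
$m$ are each optimal. For collecting SEEDs that cover all but a $\delta$
fraction of the failure probability, our bound is optimal in $m$ and $\delta$
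jointly, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A provider that signs a service-level agreement has to know how often link
failures will leave each flow without its demand. Liu and Lui~\cite{fave}
formalised this task as the flow availability estimation (FAVE) problem.
Topology, capacities, routing and bandwidth allocation are summarised by a
function $\R$, which takes a set of failed links and reports whether the flow
fails. One evaluation of $\R$, which we refer to as a \emph{call}, is one run
of a routing simulator. The quantity sought is the flow failure probability
$\mu$, which is usually too small for Monte Carlo (MC) simulation.

\head{Motivations of SEED-free estimation:}
A SEED is a minimal set of links whose failure makes the flow fail. Let $n$ be
the number of links, $m$ the number of SEEDs, and $k$ the largest size of a
SEED. The main theorem of~\cite[Thm.~9]{fave} states that, \emph{given all the
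SEEDs}, the SEED-VRE sampler has vanishing relative error (VRE) as the link
failure probabilities tend to zero, at a cost of $O(nm)$ operations per run.

A provider, however, has the simulator and not the list. With an incomplete
list the sampler is biased. If the list has poor coverage,
\cite[Sec.~V-B]{fave} suggests extending it by preliminary sampling, but gives
no bound on the cost. MC needs about $1/\mu$ calls to see a single flow
failure. Recovering the whole list needs $\Omega((2m/k)^{k/2})$ calls in the
worst case~\cite{ac08}. We remove the list from the hypotheses, keep a cost
nearly linear in $m$, and replace the limit statement by an explicit
inequality. Table~\ref{tb:comp} gives the comparison.

\begin{table}[ht]\centering
\caption{Input, cost and guarantee ($\CV$ is the coefficient of
variation)}\label{tb:comp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|l|}\hline
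{\bf Method}&{\bf Input}&{\bf Cost}&{\bf Guarantee}\\\hline
MC&calls to $\R$&$O(1/(\mu\delta^2))$ calls&relative error $\delta$\\
Karp--Luby--Madras~\cite{klm}&all SEEDs&$O(nm/\delta^2)$ operations&relative error $\delta$\\
SEED-VRE~\cite{fave}&all SEEDs&$O(nm)$ operations&$\CV\to0$ for each fixed network\\\hline
Theorem~\ref{thm:main}&calls to $\R$&$\tO(k^2nm)$ calls&$\CV\le p_{\max}$ for every network\\
Theorem~\ref{thm:main}&calls to $\R$&$\tO(k^2m\,\delta^{-1/\gamma})$ calls, $\gamma\ge1$&relative error $\delta$\\\hline
\end{tabular}
\end{table}

\head{High level ideas of our work:}
We start with every link down, repair links at random in small steps, and
duplicate the configurations in which the flow still fails. This is a known
splitting scheme~\cite{mcr}. Its danger is that a SEED which matters at the
end may be crowded out at an intermediate step. Our first ingredient is an
inequality that limits this crowding to a factor $m$, whatever the routing
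policy. The second is a cycle lemma. With it we show that a population of
roughly $N\ge m$ configurations finds each SEED that accounts for a $1/N$
fraction of the failure probability. When links are very reliable, we stop the
repairs early and reweight, which exposes much rarer SEEDs at the same cost.
The collected SEEDs explain almost all of $\mu$, and one further splitting run
estimates the rest without bias.

\head{Contributions:}
Let $p_{\max}$ be the largest link failure probability, and put
\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{1,\ \frac{\ln(1/p_{\max})}{\ln(2n)}\Big\}.
\end{equation}
\begin{itemize}
\item For any budget $N$ we give an unbiased polynomial-time estimator that
makes $\tO(k^2N)$ calls and is given no SEEDs. If $N\ge2m$, then
$\CV\le(2m/N)^\gamma$ (Theorem~\ref{thm:main}). Equivalently, the weighted
model count of a monotone DNF formula has a fully polynomial randomized
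approximation scheme (FPRAS) that only evaluates the formula and never reads it.
\item With $\tO(k^2m\delta^{-1/\gamma})$ calls we collect SEEDs that cover a
$1-\delta$ fraction of $\mu$ (Theorem~\ref{thm:collect}). This resolves the
poor coverage case of~\cite{fave}.
\item One variant has VRE with total work nearly linear in $m$
(Theorem~\ref{thm:linear}). Another needs no bound on $m$ and decides for
itself when to stop (Theorem~\ref{thm:stop}).
\item We prove lower bounds that match the collection bound, and that match
the estimation bound in each of $m$ and $\delta$ separately
(Theorems~\ref{thm:lowm} and~\ref{thm:lowd}).
\end{itemize}

\head{Organizations:}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} fixes the
model. Section~\ref{sec:alg} analyses a baseline and then proves the main
theorem. Section~\ref{sec:prac} treats the variants, Section~\ref{sec:eval}
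the lower bounds, and Section~\ref{sec:app} capacity planning.

\section{Related Work \& Preliminaries}\label{sec:rel}

\subsection{Network Reliability Estimation}

\head{Methods that read the SEEDs:}
Once the SEEDs are listed, $\mu$ is the probability of an explicit union of
events. Karp, Luby and Madras~\cite{klm} give an FPRAS for it. Owen, Maximov
and Chertkov~\cite{omc} give variance bounds for importance sampling of such
unions, and Burkhardt, Harris and Schmitt~\cite{bhs} give a recent faster
counter. Like~\cite{fave}, all three sample from the individual events, so
they must know them.

\head{Methods that read the graph:}
When failure means disconnection, cut structure can replace the list. This is
so for the approximate zero-variance sampler of L'Ecuyer et al.~\cite{lrst},
and for the approximation schemes for all-terminal unreliability of
graphs~\cite{karger,clp} and hypergraphs~\cite{zheng}. These methods do not
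apply to a general routing function.

\subsection{Comparisons with Black-Box Work}

In learning theory a call is a membership query to a monotone DNF formula.
Exact learning is efficient with the help of equivalence
queries~\cite{angluin}, but not with membership queries
alone~\cite{ac08,abm}, apart from restricted families of
formulas~\cite{ac06,bhw}. Learning to additive error is uninformative when
$\mu$ is tiny. Learning~\cite{dds} and testing~\cite{cpps} of DNF formulas to
relative error assume a supply of random satisfying assignments. In FAVE that
would be a sampler for the zero-variance distribution, which is the object one
is trying to approximate. Reliability engineering also has procedures that
search for cut sets or work with partial lists of them~\cite{eh,brs}. We know
of no earlier method that achieves relative error, for every monotone $\R$,
with a number of calls polynomial in $n$, $m$ and $\log(1/\mu)$.

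\subsection{Splitting Methods for Network Reliability Estimations}

Repairing links at random times is the creation process of Elperin, Gertsbakh
and Lomonosov~\cite{egl}. Murray, Cancela and Rubino~\cite{mcr} apply
splitting to it, and related schemes appear in~\cite{blrst,vkg}. The baseline
below is a discrete-time form of their idea, so what is new is its guarantee.
General analyses of splitting~\cite{av,cdg} bound the population size by an
imbalance or mixing parameter that must be controlled separately in each
application. Lemma~\ref{lem:var} uses the standard martingale decomposition of
that literature, and Lemma~\ref{lem:temper} supplies the control. The trees of
Section~\ref{sec:stop} follow the pattern of recursive
contraction~\cite{ks,karger}.

\section{Problem Definition}\label{sec:def}

Write $[j]=\{1,\dots,j\}$. The links are $\Omega=[n]$, and a
\emph{configuration} is the set $x\subseteq\Omega$ of links that are down. It
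is \emph{failing} if $\R(x)=1$. We assume that $\R$ is monotone, with
$\R(\emptyset)=0$ and $\R(\Omega)=1$. The SEEDs are the minimal failing sets.
Monotonicity says exactly that a configuration fails if and only if it
contains a SEED. The analysis in~\cite{fave} uses the same identity (see the
remark after its Lemma~1).

For a vector $q$ of probabilities, $\P_q$ is the law of the random set $X$
that contains each link $e$ independently with probability $q_e$. Put
\[
\Phi_q(S)=\prod_{e\in S}q_e,\qquad \mu(q)=\P_q[\R(X)=1],\qquad
q^t=(q_e^t)_{e\in\Omega}.
\]

\begin{definition}[SEED-free FAVE]
Given link failure probabilities $p\in(0,1)^n$ and calls to $\R$, estimate
$\mu=\mu(p)$.
\end{definition}

An unbiased estimator $\hat\mu$ has coefficient of variation
$\CV=\V[\hat\mu]^{1/2}/\mu$. It has \emph{bounded relative error} (BRE) if
$\CV$ stays bounded as $p_{\max}\to0$, and VRE if $\CV\to0$. Real arithmetic
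and random draws have unit cost. The notation $\tO$ hides a fixed power of
$\log(nN/p_{\min})$, where $p_{\min}=\min_ep_e$ and $N$ is the budget (or
$m/\delta$ when there is no budget). For a list $\K$ of SEEDs, $\mu_\K$ is the
$\P_p$-probability that $X$ contains a member of $\K$.

\begin{definition}[Label and weight]
Order link sets by the value $\sum_{e\in S}2^e$. The \emph{label} $\sigma(x)$
of a failing configuration $x$ is the first SEED contained in $x$. The
\emph{weight} of a SEED $S$ is
$w_S(q)=\P_q[\R(X)=1,\ \sigma(X)=S]$.
\end{definition}

By conditioning on $S\subseteq X$ we get
\begin{equation}\label{eq:weight}
w_S(q)=\Phi_q(S)\,r_S(q),\quad\text{where}\quad
r_S(q)=\P_q[\sigma(S\cup X)=S].
\end{equation}
Also $\sum_Sw_S(q)=\mu(q)$ and $\Phi_q(S)\le\mu(q)$.

\head{Remark:}
A label costs $O(k\log 2n)$ calls. Start with $T=\emptyset$. While $\R(T)=0$,
find by binary search the least $e$ for which $T\cup(x\cap[e])$ fails, and add
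$e$ to $T$. To check this, suppose that $T$ consists of the largest elements
of $\sigma(x)$ and that $e$ is the next one. Then $T\cup(x\cap[e])$ contains
$\sigma(x)$. The set $T\cup(x\cap[e-1])$ has smaller value than $\sigma(x)$,
so it contains no SEED. Hence the search returns $e$.

\section{Algorithm Design}\label{sec:alg}

We first bound the variance of plain splitting. We then determine which SEEDs
it discovers, and finally combine discovery with estimation.

\subsection{A Baseline Splitting Design}

\head{1) The repair process:}
Fix $q\in(0,1)^n$ and an integer $h\ge1$. Let $B_1,\dots,B_h$ be independent
sets with law $\P_{q^{1/h}}$. Put $X_0=\Omega$ and $X_i=X_{i-1}\cap B_i$, so
that $X_i$ has law $\P_{q^{i/h}}$. Algorithm~\ref{alg:split} follows this
process with a population of \emph{particles}. A particle at step $i$ is a
sequence $(B_1,\dots,B_i)$ together with its configuration $X_i$.

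\begin{algorithm}[ht]
\caption{Baseline splitting (SPLIT)}\label{alg:split}
\begin{algorithmic}[1]
\Require A vector $q$, a number of steps $h$, a population size $M$.
\State $W_0\gets1$; population $0$ is the single particle with configuration $\Omega$.
\For{$i=1$ to $h$}
\State Independently $M$ times: pick a uniform member of population $i-1$ and extend it by a fresh $B_i$.
\State Call $\R$ on the $M$ new configurations. The failing particles form population $i$.
\State $W_i\gets W_{i-1}\cdot|\text{population }i|/M$. If $W_i=0$, stop and set all later $W_j$ to $0$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a function $f$ of the first $i$ steps, let $\Gamma_i(f)$ be $W_i$ times
the average of $f$ over population $i$, or $0$ if that population is empty.
For a function $g$ of all $h$ steps, the \emph{splitting estimate} of $\E[g]$
is $\hat g=\Gamma_h(g)$.

\head{2) Estimation error bound analysis:}
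The first lemma limits the probability of failing at an intermediate step.

\begin{lemma}\label{lem:temper}
For every $q\in(0,1)^n$ and $t\in[0,1]$, we have
$\mu(q^t)\le m^{1-t}\mu(q)^t$.
\end{lemma}

\begin{proof}
The family $\{x:\sigma(S\cup x)=S\}$ is closed under taking subsets, and
$q^t\ge q$ coordinatewise. Hence $r_S(q^t)\le r_S(q)\le r_S(q)^t$.
By~\eqref{eq:weight}, $w_S(q^t)\le w_S(q)^t$. Sum over the $m$ SEEDs and use
the concavity of $z\mapsto z^t$.
\end{proof}

From now on write $\nu=\mu(q)$ and $\psi(t)=m^{1-t}\nu^t$. Note that
\begin{equation}\label{eq:psi}
\psi(s)\,\psi(t)=m\,\psi(s+t).
\end{equation}

\begin{lemma}\label{lem:var}
Let $g\ge0$ be a function of $(B_1,\dots,B_h)$ that vanishes unless $X_h$ is
failing. Put $g_i=\E[g\mid B_1,\dots,B_i]$. Then $\E[\hat g]=\E[g]$. If
moreover $h\ge\log_2(m/\nu)$ and $M\ge4mh$, then
\[
\V[\hat g]\le\frac{4h}{M}\,\E[g]\,\max_{1\le i\le h}\psi(i/h)\,\|g_i\|_\infty .
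\]
\end{lemma}

\begin{proof}
Let $f\ge0$ be a function of the first $i$ steps that vanishes unless $X_i$ is
failing. For $j\le i$ put $f_j=\E[f\mid B_1,\dots,B_j]$. By monotonicity,
$f_j$ vanishes unless $X_j$ is failing. So $\Gamma_j(f_j)$ equals $W_{j-1}$
times the average of $f_j$ over \emph{all} $M$ particles generated at step
$j$. Given the past, these particles are independent copies of one particle
$\xi$, and
\[
W_{j-1}\,\E[f_j(\xi)\mid\text{past}]=\Gamma_{j-1}(f_{j-1}).
\]
Thus $\Gamma_j(f_j)$ is a martingale starting at $\E[f]$. In particular
$\E[\hat g]=\E[g]$.

The conditional covariance of $\Gamma_j(f_j)$ and $\Gamma_j(g_j)$ given the
past is at most
\[
\frac{W_{j-1}^2}{M}\,\E[f_j(\xi)g_j(\xi)\mid\text{past}]
\le\frac{\|f_j\|_\infty}{M}\,W_{j-1}\Gamma_{j-1}(g_{j-1}).
\]
Put $C_j=\E[W_j\Gamma_j(g_j)]$. Summing over the steps gives
\begin{equation}\label{eq:cov}
\E[\Gamma_i(f)\Gamma_i(g_i)]\le\E[f]\,\E[g]
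+\frac1M\sum_{j=1}^i\|f_j\|_\infty\,C_{j-1}.
\end{equation}

We claim that $C_i\le2\psi(i/h)\E[g]$. This holds for $C_0=\E[g]$. For
$i\ge1$, take $f=\R(X_i)$, so that $\Gamma_i(f)=W_i$. Since
$X_i\subseteq B_{j+1}\cap\dots\cap B_i$, Lemma~\ref{lem:temper} gives
$\|f_j\|_\infty\le\psi((i-j)/h)$, and also $\E[f]\le\psi(i/h)$. The condition
on $h$ gives $\psi(t-1/h)\le2\psi(t)$. By~\eqref{eq:psi},
\[
\psi((i-j)/h)\,\psi((j-1)/h)=m\,\psi((i-1)/h)\le2m\,\psi(i/h).
\]
So \eqref{eq:cov} and induction yield $C_i\le(1+4mh/M)\psi(i/h)\E[g]$, which
proves the claim. Finally apply~\eqref{eq:cov} with $i=h$ and $f=g$, using
$C_{j-1}\le4\psi(j/h)\E[g]$.
\end{proof}

\begin{theorem}\label{thm:base}
Let $h\ge\log_2(m/\nu)$ and $M\ge4mh$. If $g\ge0$ depends only on $X_h$ and
vanishes unless $X_h$ is failing, then
\[
\V[\hat g]\le\frac{4h}{M}\,m\nu\,\|g\|_\infty\,\E[g].
\]
In particular, $W_h$ is an unbiased estimator of $\nu$ with $\CV^2\le4hm/M$.
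\end{theorem}

\begin{proof}
As above, $\|g_i\|_\infty\le\|g\|_\infty\psi(1-i/h)$. By~\eqref{eq:psi},
$\psi(i/h)\psi(1-i/h)=m\nu$. Apply Lemma~\ref{lem:var}. For the last statement
take $g=\R$.
\end{proof}

\head{Remark:}
With $q=p$ this already gives relative error $\delta$ from $O(mh^2/\delta^2)$
calls and no SEEDs. The bound does not vanish as links become reliable. For
that we must also use the SEEDs that the particles contain.

\subsection{Conditions for Efficient Discovery}

A SEED of weight $\nu/N$ appears among $N$ independent failing configurations
with constant probability. Our particles are not independent. The particles
with a given label might mostly descend from one improbable early repair, and
then most runs would miss that label. The next lemma shows that a sizeable
part of any symmetric event is reached without such early luck. Its proof
combines the rotation argument of the cycle lemma~\cite{dm} with a pointwise
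form of the submodularity of entropy.

\begin{lemma}\label{lem:cycle}
Let $Y_1,\dots,Y_d$ be independent and identically distributed on a finite
set. Let $\Ev$ be an event determined by them, invariant under cyclic shifts,
with $\P[\Ev]=r>0$. Then there is an event $\Ev'\subseteq\Ev$, also determined
by them, such that
\[
\P[\Ev']\ge\frac{r}{2d}\qquad\text{and}\qquad
\P[\Ev'\mid Y_1,\dots,Y_a]\le2d^2\,r^{1-a/d}\quad(1\le a\le d).
\]
\end{lemma}

\begin{proof}
For $I\subseteq[d]$ put $D_I=\P[\Ev\mid(Y_a)_{a\in I}]$ and
$\Lambda_I=D_I/r^{1-|I|/d}$. On $\Ev$ all these numbers are positive, and
$\Lambda_\emptyset=\Lambda_{[d]}=1$. For $I,J\subseteq[d]$ define, on $\Ev$,
\[
Q_{I,J}=\frac{\Lambda_I\Lambda_J}{\Lambda_{I\cup J}\Lambda_{I\cap J}}
=\frac{D_ID_J}{D_{I\cup J}D_{I\cap J}}.
\]
With the convention $0/0=0$,
\[
\E[\one_\Ev\,Q_{I,J}]\le\E\Big[\frac{D_ID_J}{D_{I\cap J}}\Big]
=\E[D_{I\cap J}]=r.
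\]
The inequality follows by conditioning on the coordinates in $I\cup J$. The
first equality holds because, given the coordinates in $I\cap J$, the
variables $D_I$ and $D_J$ are independent with mean $D_{I\cap J}$.

For $0\le j<d$ and $1\le a\le d$, let $J(j,a)$ be the cyclic interval
$\{j+1,\dots,j+a\}$ modulo $d$. Call $j$ \emph{good} if
$\Lambda_{J(j,a)}\le2d^2$ for every $a$. By Markov's inequality and a union
bound, conditionally on $\Ev$, all $d^2$ numbers $Q_{[j],J(j,a)}$ are at most
$2d^2$ with probability at least $1/2$.

In that case choose $j$ to maximise $\Lambda_{[j]}$. The union and the
intersection of $[j]$ and $J(j,a)$ are $[j+a]$ and $\emptyset$ if $j+a\le d$.
Otherwise they are $[d]$ and $[j+a-d]$. Either way, the product of their
$\Lambda$-values is at most $\Lambda_{[j]}$. Hence
$\Lambda_{J(j,a)}\le Q_{[j],J(j,a)}\le2d^2$, and $j$ is good.

By cyclic symmetry, every $j$ is good with the same conditional probability,
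which is therefore at least $1/(2d)$. Let $\Ev'$ be the event that $\Ev$ holds
and $0$ is good. Then
$\P[\Ev'\mid Y_1,\dots,Y_a]\le D_{[a]}\one[\Lambda_{[a]}\le2d^2]
\le2d^2r^{1-a/d}$.
\end{proof}

Given $q$ and an integer budget $N\ge2$, we always run SPLIT with
\begin{equation}\label{eq:par}
d=\lceil\log_2N\rceil,\qquad
h=d\,\Big\lceil\frac1d\log_2\frac{N}{\Phi_q(\sigma(\Omega))}\Big\rceil,\qquad
M=64\,h\,d^3N .
\end{equation}
These parameters require one label and no knowledge of $m$, $k$ or $\nu$. If
$N\ge m$, they satisfy the conditions of Lemma~\ref{lem:var}, because
$\Phi_q(\sigma(\Omega))\le\nu$.

\begin{theorem}[Condition for discovery]\label{thm:disc}
Let $N\ge m$, and let $S$ be a SEED with $w_S(q)\ge\nu/N$. With probability at
least $1/2$, the final population of SPLIT contains a configuration with
label~$S$.
\end{theorem}

\begin{proof}
Write $w=w_S(q)$ and $r=r_S(q)$. Since $\Phi_q(S)\le\nu$, we have $r\ge1/N$,
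and so $r^{-1/d}\le2$. Divide the $h$ steps into $d$ consecutive blocks of
equal length. Let $Y_a$ be the intersection of the $B_i$ in block $a$, with
the links of $S$ removed. The event
\[
\Ev=\{\sigma(S\cup(Y_1\cap\dots\cap Y_d))=S\}
\]
is symmetric and has probability $r$. Take $\Ev'$ from Lemma~\ref{lem:cycle}
and let $g=\one[S\subseteq X_h]\,\one_{\Ev'}$. If $g=1$, then $X_h$ is failing
with label $S$. The two factors of $g$ depend on disjoint sets of links, so
$\E[g]\ge w/(2d)$.

Let $1\le i\le h$, $t=i/h$ and $a=\lceil td\rceil$. The first $i$ steps lie in
the first $a$ blocks, so
\[
\|g_i\|_\infty\le\Phi_q(S)^{1-t}\cdot2d^2r^{1-a/d}\le4d^2w^{1-t}.
\]
Both $m$ and $\nu/w$ are at most $N$. Hence
\[
\psi(t)\|g_i\|_\infty\le4d^2\,w\,m^{1-t}(\nu/w)^t\le4d^2wN\le8d^3N\,\E[g].
\]
Lemma~\ref{lem:var} gives $\V[\hat g]\le\frac12\E[g]^2$. By Chebyshev's
inequality, $\hat g>0$ with probability at least $1/2$.
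\end{proof}

\head{Remark:}
The event $\Ev'$ is used only in the proof. Applying Theorem~\ref{thm:base} to
the indicator of the label would ask for a budget of order $m\cdot\nu/w$.
Lemma~\ref{lem:cycle} replaces this product by $\max\{m,\nu/w\}$.

\subsection{SEED-Free Algorithms}

In this subsection $\gamma$ is given by~\eqref{eq:gamma}, and we set
\[
q=p^{1/\gamma},\qquad \rho=(2m/N)^\gamma,\qquad
\omega(x)=\P_p[X=x]/\P_q[X=x].
\]
The simulation runs at $q$, and the likelihood ratio $\omega$ converts back to
$p$. Algorithm~\ref{alg:vre} is the full method.

\begin{algorithm}[ht]
\caption{SEED-free VRE sampling (SPLIT-VRE)}\label{alg:vre}
\begin{algorithmic}[1]
\Require The vector $p$, calls to $\R$, a budget $N\ge2$.
\State Run SPLIT $\lceil(2\gamma+2)\log_2N\rceil$ times independently. Let $\K$ consist of $\sigma(\Omega)$ and the labels of all final particles.
\State Compute an estimate $\hat\mu_\K$ of $\mu_\K$ by Lemma~\ref{lem:known}.
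\State Run SPLIT once more and compute $\hat g$ for $g(x)=\omega(x)\,\R(x)\,\one[x\text{ contains no member of }\K]$.
\State \Return $\hat\mu=\hat\mu_\K+\hat g$.
\end{algorithmic}
\end{algorithm}

\head{1) SEED collection:}
For a list $\K$, let $g_\K(x)=\omega(x)$ if $x$ is failing with
$\sigma(x)\notin\K$, and $g_\K(x)=0$ otherwise. The function $g$ of line~3
satisfies $0\le g\le g_\K$ and $\E_q[g]=\mu-\mu_\K$.

\begin{theorem}\label{thm:collect}
Line~1 of SPLIT-VRE makes $\tO(k^2N)$ calls. If $N\ge2m$, then with
probability at least $1-N^{-2\gamma-1}$,
\begin{equation}\label{eq:good}
\mu-\mu_\K\le\E_q[g_\K]\le\rho\mu\qquad\text{and}\qquad
m\nu\,\|g_\K\|_\infty\le N\rho\mu .
\end{equation}
In particular, $N=\lceil2m\delta^{-1/\gamma}\rceil$ gives
$\mu_\K\ge(1-\delta)\mu$.
\end{theorem}

\begin{proof}
We have $h\le2d+k\log_2(1/p_{\min})$ and $\gamma\le1+\log_2(1/p_{\min})$. A
run makes at most $hM$ calls, and its labels cost $O(Mk\log2n)$. This gives
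the bound on calls.

By Theorem~\ref{thm:disc} and a union bound over the SEEDs, except with
probability $mN^{-2\gamma-2}\le N^{-2\gamma-1}$,
\begin{equation}\label{eq:light}
w_S(q)<\nu/N\qquad\text{for every SEED }S\notin\K .
\end{equation}
Suppose that $\gamma>1$. Then $q_e\le1/(2n)$ for all $e$, so
$\prod_e(1-q_e)\ge1/2$. Every failing $x$ therefore satisfies
\begin{equation}\label{eq:omega}
\omega(x)=\prod_{e\in x}q_e^{\gamma-1}\prod_{e\notin x}\frac{1-p_e}{1-q_e}
\le2\,\Phi_q(\sigma(x))^{\gamma-1}.
\end{equation}
Also $w_S(q)\ge\P_q[X=S]\ge\Phi_q(S)/2$. So \eqref{eq:light} implies
$\|g_\K\|_\infty\le2(2\nu/N)^{\gamma-1}$. If $\gamma=1$, then $\omega=1$, and
both this bound and~\eqref{eq:omega} hold trivially.

Lemma~\ref{lem:temper}, applied to $p$ with $t=1/\gamma$, gives
$\nu^\gamma\le m^{\gamma-1}\mu$. Hence
\[
m\nu\,\|g_\K\|_\infty\le Nm\,(2\nu/N)^\gamma\le N\rho\mu .
\]
By~\eqref{eq:light}, the support of $g_\K$ has $\P_q$-probability at most
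$m\nu/N$. So $\E_q[g_\K]\le\rho\mu$.
\end{proof}

\head{2) The part explained by the list:}
No calls are needed here. We use the coverage identity of~\cite{klm} and sum
the likeliest configurations exactly.

\begin{lemma}\label{lem:known}
Given $\K$, one can compute in time polynomial in $n$, $N$ and $|\K|$ an
unbiased estimate $\hat\mu_\K$ of $\mu_\K$ with variance at most
$\frac12N^{-2\gamma}\mu^2$.
\end{lemma}

\begin{proof}
Let
\[
u(x)=\sum_{T\in\K}\Phi_p(T)\,
\one[T\text{ is the first member of }\K\text{ contained in }T\cup x].
\]
Then $\E_p[u]=\mu_\K$ and $0\le u\le|\K|\mu$. Put $s=0$ if $\gamma<2$, and
$s=\lceil4\ln N/\ln(2n)\rceil$ otherwise. At most $N^4$ sets have fewer than
$s$ links. We compute their contribution to $\E_p[u]$ exactly. We estimate the
rest by averaging $2|\K|^2N^4$ independent copies of $u(X)\one[|X|\ge s]$
under $\P_p$.

The variance is at most $\mu^2\,\P_p[|X|\ge s]/(2N^4)$, so it suffices to show
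that $\P_p[|X|\ge s]\le N^{4-2\gamma}$. This is trivial for $\gamma<2$. For
$\gamma\ge2$ we have $np_{\max}\le(2n)^{1-\gamma}\le(2n)^{-\gamma/2}$, and so
$\P_p[|X|\ge s]\le(np_{\max})^s\le N^{-2\gamma}$.
\end{proof}

\head{3) The error bound:}
We can now prove the main result.

\begin{theorem}[Main theorem]\label{thm:main}
For every monotone $\R$, every $p\in(0,1)^n$ and every budget $N\ge2$,
SPLIT-VRE is an unbiased estimator of $\mu$. It makes $\tO(k^2N)$ calls and
runs in time polynomial in $n$, $N$ and $\log(1/p_{\min})$. If $N\ge2m$, then
\[
\CV\le(2m/N)^\gamma .
\]
In particular:
\begin{enumerate}
\item $N=2m$ gives $\CV\le1$, with $\tO(k^2m)$ calls.
\item $N=4nm$ gives $\CV\le p_{\max}$, with $\tO(k^2nm)$ calls.
\item For $\delta\in(0,1)$, $N=\lceil2m(2/\delta)^{1/\gamma}\rceil$ gives
$\P[|\hat\mu-\mu|\le\delta\mu]\ge3/4$, with $\tO(k^2m\delta^{-1/\gamma})$ calls.
\end{enumerate}
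\end{theorem}

\begin{proof}
The cost follows from Theorem~\ref{thm:collect} and Lemma~\ref{lem:known},
since $|\K|$ is at most the number of labels computed. Given $\K$, the two
summands of $\hat\mu$ are independent, with means $\mu_\K$ and $\mu-\mu_\K$.
So $\E[\hat\mu\mid\K]=\mu$, and $\V[\hat\mu]$ is the expectation of
$\V[\hat\mu_\K\mid\K]+\V[\hat g\mid\K]$.

Let $N\ge2m$. Since $0\le g\le g_\K$ and $4h/M\le1/(16N)$,
Theorem~\ref{thm:base} gives
\[
\V[\hat g\mid\K]\le\frac{m\nu\,\|g_\K\|_\infty\,\E_q[g_\K]}{16N}.
\]
When \eqref{eq:good} holds, this is at most $\rho^2\mu^2/16$.

For an arbitrary list, \eqref{eq:omega} and
$\Phi_q(S)^\gamma=\Phi_p(S)\le\mu$ give $\|g_\K\|_\infty\le2\mu^{1-1/\gamma}$.
Also $\nu\le m\mu^{1/\gamma}$ and $\E_q[g_\K]\le\mu$. So the conditional
variance never exceeds $m^2\mu^2/(8N)\le N\mu^2/8$. Since \eqref{eq:good}
fails with probability at most $N^{-2\gamma-1}$, and $N^{-\gamma}\le\rho$, we
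obtain
\begin{equation}\label{eq:rest}
\E\big[\V[\hat g\mid\K]\big]\le\Big(\frac1{16}+\frac18\Big)\rho^2\mu^2 .
\end{equation}
Lemma~\ref{lem:known} adds at most $\rho^2\mu^2/2$. Hence $\CV\le\rho$.
Item~2 follows from $(2n)^{-\gamma}\le p_{\max}$, and item~3 from Chebyshev's
inequality.
\end{proof}

\head{Remark:}
Items~1 and~2 give the BRE and VRE conclusions of~\cite[Thms.~8 and~9]{fave}
without the SEED list, and their error bounds contain no constant that depends
on the network. Already $N=4m$ gives VRE, since
$2^{-\gamma}\le p_{\max}^{1/\log_2(2n)}$. If each $p_e$ is of the order of a
fixed positive power of $\epsilon$, the number of calls grows
polylogarithmically in $1/\epsilon$ while the error falls polynomially. When
the list is available, a single run of SEED-VRE remains cheaper than a run of
SPLIT-VRE.

\section{Practical Consideration}\label{sec:prac}

\subsection{Nearly Linear Total Work}

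The polynomial in Lemma~\ref{lem:known} is large. It can be avoided at the
price of a slower vanishing rate.

\begin{theorem}\label{thm:linear}
There is an unbiased estimator of $\mu$ that uses $\tO(k^2N)$ calls and
$\tO(k^2nN)$ other operations. For $N\ge2m$ it has $\CV^2\le\rho^2+m/N$. If
also $np_{\max}\le1/2$, it has $\CV^2\le\rho^2+2np_{\max}/N$. In particular it
has VRE with $N=4m$.
\end{theorem}

\begin{proof}
In line~3 of SPLIT-VRE use $g_\K$ in place of $g$. It is evaluated by
computing a label and looking it up in $\K$. Inequality~\eqref{eq:rest} still
holds, because its proof used only $0\le g\le g_\K$. Line~2 must now estimate
$\alpha=\mu-\E_q[g_\K]=\sum_{T\in\K}w_T(p)$.

Let $Z=\sum_{T\in\K}\Phi_p(T)$. Draw $T\in\K$ with probability $\Phi_p(T)/Z$,
draw $X$ from $\P_p$, and return $Z\,\one[\sigma(T\cup X)=T]$.
By~\eqref{eq:weight} this has mean $\alpha\le\mu$ and variance
$\alpha(Z-\alpha)$. We always have $Z\le m\mu$. Since
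$r_T(p)\ge1-np_{\max}$, we also have $Z-\alpha\le2np_{\max}\alpha$ when
$np_{\max}\le1/2$. Average $N$ independent copies, at a cost of $N$ labels.
Each call made by the algorithm is accompanied by $\tO(n)$ other operations.
\end{proof}

\subsection{Unknown Number of SEEDs}\label{sec:stop}

SPLIT-VRE does not use $m$, but a user needs an upper bound on $m$ to know
that the budget suffices. The next result removes that need, at the price of a
higher power of $k$.

\begin{theorem}\label{thm:stop}
There is an algorithm that is given only $p$, $\delta\in(0,1)$ and calls to
$\R$, with the following guarantee. With probability at least $4/5$, it stops
after $\tO(k^7m/\delta)$ calls and polynomial time, and returns a list of
SEEDs $\K$ with $\mu_\K\ge(1-\delta)\mu$.
\end{theorem}

\begin{proof}
Start with $\K=\{\sigma(\Omega)\}$ and run rounds $h=1,2,\dots$. In round $h$,
grow $5h^4(2h+3)$ independent binary trees of depth $h$. Each root is
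$\Omega$, and each child is its parent intersected with a fresh set of law
$\P_{p^{1/h}}$. Expand only failing nodes, and add the labels of the failing
nodes at depth $h$ to $\K$. Then use the FPRAS for explicit lists~\cite{klm}
to compute a number $\tilde\mu$ that lies in $[\mu_\K/2,\mu_\K]$ except with
probability $2^{-h}/20$. Stop if $2^{1-h}(|\K|+1)\le\delta\tilde\mu$.

\emph{Bins.} Fix $h$ and group the SEEDs by their weights $w_S(p)$. Each SEED
of weight at least $2^{-h}$ is a bin by itself. Pack the others greedily into
\emph{light} bins of total weight in $[2^{-h},2^{1-h})$, leaving over a weight
below $2^{-h}$. There are at most $2^h$ bins.

Consider a bin of weight $r\ge2^{-h}$. Apply Lemma~\ref{lem:cycle}, with $d=h$
and $Y_i=B_i$, to the event that $X_h$ is failing with label in this bin. Let
$U$ count the leaves of one fully expanded tree whose paths lie in $\Ev'$. All
ancestors of such a leaf fail, so the algorithm reaches it. We have
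$\E[U]\ge2^hr/(2h)$. Paths with no common edge are independent, and at most
$2^{h-i}$ paths share exactly $i$ edges with a given path. So
\[
\E[U^2]\le\E[U]^2+\E[U]\cdot2h^2\sum_{i=1}^h(2^hr)^{1-i/h}
\le(1+4h^4)\,\E[U]^2 .
\]
By Cauchy--Schwarz, one tree hits the bin with probability at least
$1/(5h^4)$. Round $h$ therefore misses some bin with probability at most
$2^he^{-2h-3}\le2^{-h}/20$. With probability at least $9/10$, no round misses
a bin and every $\tilde\mu$ is correct. Assume this.

\emph{Correctness.} After round $h$, all SEEDs of weight at least $2^{-h}$ are
in $\K$. Every light bin contains a member of $\K$, so there are at most
$|\K|$ light bins. Hence
\[
\mu-\mu_\K\le2^{1-h}(|\K|+1),
\]
which is at most $\delta\mu$ when the algorithm stops.

\emph{Cost.} Let $h^*$ be the first $h$ with $2^{1-h}(m+1)\le\delta\mu/4$. If
round $h^*$ is reached, then $\mu_\K\ge\mu/2$ and $\tilde\mu\ge\mu/4$, so the
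algorithm stops there. We have $2^{h^*}\mu\le16(m+1)/\delta$, and
$h^*=\tO(k)$ because $\mu\ge p_{\min}^k$. For $h\le h^*$, by
Lemma~\ref{lem:temper}, the unconditional expected number of failing nodes at
depth $i$ of a tree is
\[
2^i\mu(p^{i/h})\le m^{1-i/h}(2^h\mu)^{i/h}=O(m/\delta).
\]
The first $h^*$ rounds grow $\tO(k^6)$ trees, each with $\tO(km/\delta)$
expected calls. By Markov's inequality, the total exceeds ten times its
expectation with probability at most $1/10$.
\end{proof}

\head{Remark:}
Running~\cite{klm} on the returned list gives an FPRAS for $\mu$ that uses no
prior information about the SEEDs.

\subsection{Multiple Flows and Partial SEED Sets}

Running SPLIT-VRE for each flow gives VRE for all of them, at a cost governed
by the sum of their SEED counts. The mixture sampler
of~\cite[Thm.~10]{fave} shares its samples among the flows and guarantees BRE.
Any SEEDs known in advance may be added to $\K$ after line~1. This preserves
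\eqref{eq:light} and unbiasedness, whatever their coverage.

\section{Evaluation of SEED-Free Methods}\label{sec:eval}

We evaluate the methods against lower bounds; we have run no experiments. The
bounds apply to all randomized algorithms that succeed with probability at
least $2/3$, including biased ones that know $m$.

\subsection{Dependence on the Number of SEEDs}

\begin{theorem}\label{thm:lowm}
Let $j\ge1$, $n=2j+1$, $m=\binom nj$ and $p_e=1/(4m)$ for all $e$. Estimating
$\mu$ to relative error $1/2$, for all monotone $\R$ with at most $m$ SEEDs,
requires at least $m/3$ calls.
\end{theorem}

\begin{proof}
Let $\R_0(x)=\one[|x|\ge j+1]$. For a $j$-set $S$, let $\R_S$ agree with
$\R_0$ except that $\R_S(S)=1$. These functions are monotone and have at most
$m$ SEEDs. The failure probability is at most $mp_{\max}^{j+1}=p_{\max}^j/4$
for $\R_0$, and at least $p_{\max}^j$ for $\R_S$. So no output is correct for
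both. If an algorithm makes at most $Q$ calls, then on $\R_0$ it queries some
$j$-set $S$ with probability at most $Q/m$. Its outputs on $\R_0$ and $\R_S$
are then within total variation distance $Q/m$, which must be at least $1/3$.
\end{proof}

\head{Remark:}
Here $k=O(\log m)$, so Theorem~\ref{thm:main} is tight up to a power of
$\log m$.

\subsection{Dependence on the Accuracy}

The next construction adapts the hard instance for exact learning
in~\cite{ac08}.

\begin{theorem}\label{thm:lowd}
Fix a real $\gamma\ge1$ and an integer $j\ge3$. For a large integer $b$, let
$n=jb$, $m=jb^2$, and $p_e=\epsilon=(2n)^{-\gamma}$ for all $e$. Consider
monotone functions with at most $m$ SEEDs, each with at most $j$ links.
\begin{enumerate}
\item For $\delta=\epsilon^{j-2}/(7j)$, finding a list of SEEDs with
$\mu_\K\ge(1-\delta)\mu$ requires $\Omega(m\,\delta^{-1/\gamma})$ calls.
\item For $\delta=c\,\epsilon^{j-2}/b$, where $c=c(j)>0$ is small, estimating
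$\mu$ to relative error $\delta$ requires
$\Omega(m^{1-1/(2\gamma)}\delta^{-1/\gamma})$ calls.
\end{enumerate}
The implied constants depend only on $j$ and $\gamma$.
\end{theorem}

\begin{proof}
Both bounds equal $\Theta(b^j)$. We show that $b^j/2$ calls do not suffice on
a random instance. Split the links into $j$ groups of size $b$. A
\emph{transversal} is a set with exactly one link from each group. Mark each
of the $b^j$ transversals independently with probability $b^{2-j}$. Let $x$
fail if it contains two links of one group or is a marked transversal.

This function is monotone. Its SEEDs are the pairs inside groups and the
marked transversals. With probability $1-o(1)$ there are at most $3b^2/2$
marks. There are then at most $m$ SEEDs, and $\mu\le m\epsilon^2$. Each marked
transversal adds exactly $\theta=\epsilon^j(1-\epsilon)^{n-j}\ge\epsilon^j/2$
to $\mu$, and no other SEED covers this probability.

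A call reveals at most one mark. Given the algorithm's coins and the answers
to $b^j/2$ calls, the marks of the unqueried transversals keep their original
joint law. Their number $U$ is binomial, with mean at least $b^2/2$ and
variance at least $b^2/4$.

1) A list that contains an unqueried transversal contains a non-SEED with
probability $1-o(1)$. Any other list of SEEDs has $\mu-\mu_\K\ge U\theta$. With
probability $1-o(1)$ we have $U\ge b^2/3$, and then
$U\theta/\mu\ge\epsilon^{j-2}/(6j)>\delta$.

2) A correct estimate determines $U$ to within $\delta\mu/\theta\le2cjb$. Each
value of $U$ has conditional probability $O(1/b)$. So the success probability
is $O(cj)+o(1)$, which is below $1/2$ for small $c$.
\end{proof}

\head{Remark:}
Item~1 matches Theorem~\ref{thm:collect} up to logarithmic factors. In item~2,
$j$ may be arbitrarily large while $m,n=O(b^2)$. So the exponent $1/\gamma$ in
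Theorem~\ref{thm:main} cannot be lowered, even if an arbitrary polynomial
dependence on $m$ and $n$ is allowed. For estimation at small $\delta$, a
factor $m^{1/(2\gamma)}$ remains between our upper and lower bounds.

\section{Applications in Capacity Planning}\label{sec:app}

Each capacity proposal changes $\R$ and hence the SEEDs, so a list-based
method needs a new list for every proposal. Theorem~\ref{thm:main} tests a
proposal from the simulator alone. For a flow with availability target $o$,
take the median of $O(\log(1/\beta))$ estimates with relative error $\delta/2$
and compare it with $1-o$. The verdict is correct with probability at least
$1-\beta$, unless $\mu/(1-o)$ lies in $[1-\delta,1+\delta]$.

Liu and Lui also rank links by the probability that a flow fails given that
link $e$ is down. This is the failure probability of
$x\mapsto\R(x\cup\{e\})$. That function is either identically $1$, or monotone
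with at most $m$ SEEDs of at most $k$ links each. So the same guarantees apply
to each score.

\section{Conclusion}

Bounded and vanishing relative error for flow availability can be obtained
from a monotone routing simulator alone. With $\tO(k^2N)$ calls, SPLIT-VRE is
unbiased and has coefficient of variation at most $(2m/N)^\gamma$ whenever
$N\ge2m$. The number of SEEDs can be exponential in the number of links, but
Theorem~\ref{thm:lowm} shows that every black-box method must pay for it in
the worst case. It remains open whether the factor $k^2$ can be reduced, and
whether the gap $m^{1/(2\gamma)}$ for estimation can be closed.

\end{document}
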